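\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}

\title[Null controllability by the shape of the domain]{Null controllability of the heat equation by deformation of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the heat equation with zero source and zero Dirichlet data, the only control being the time-varying shape of the domain. On every smooth bounded connected domain of dimension at least two, we prove that a nonzero initial datum can be driven exactly to zero, in any prescribed time, if and only if it changes sign. The domain stays smooth and does not degenerate. The threshold for the time regularity of its motion is the Osgood condition: H\"older motions of any exponent less than one suffice, and log-Lipschitz motions never do. In particular, backward uniqueness fails for the constant coefficient heat equation in a moving domain.
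\end{abstract}

\maketitle

\section{Introduction and main result}

We consider a controllability problem for the heat equation in which the control is the domain itself. At the end of their study of optimal designs in large time, Tr\'elat, Zhang and Zuazua \cite[Section 4]{TZZ} asked whether time-varying shapes $t\mapsto\Omega(t)$ can steer the Dirichlet heat equation to a given target. We answer this question for the target zero and the equation without source.

\noindent\textbf{Admissible shapes.}
Let $d\geq2$ and let $\Omega_0\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary. A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$ and $\mu(1)=1$. A \emph{$\mu$-motion} is a family $(X(t))_{0\le t\le T}$ of $C^\infty$ diffeomorphisms of $\R^d$, equal to the identity outside a fixed ball, such that $X(0)=\Id$ and
\begin{equation}\label{motion}
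\|X(t)-X(s)\|_{C^n}\leq C_n\,\mu(|t-s|)\qquad\forall s,t\in[0,T],\ \forall n\in\mathbb N.
\end{equation}
We set $\Omega(t)=X(t)(\Omega_0)$. These sets form a compact family of smooth domains. Thus the domain can neither collapse nor change its topology, and its first eigenvalue stays bounded.

\noindent\textbf{Null controllability problem.}
Given a real-valued $y_0\in L^2(\Omega_0)$, we look for a motion such that the solution of
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&\partial_ty-\Delta y=0&&\text{for }x\in\Omega(t),\ 0<t<T,\\
&y=0&&\text{for }x\in\partial\Omega(t),\ 0<t<T,\\
&y(0)=y_0&&\text{in }\Omega_0
\end{aligned}\right.
\end{equation}
satisfies $y(T)=0$. A solution, extended by zero, is required to belong to $C([0,T];L^2(\R^d))$ and to be continuous on $(0,T]\times\R^d$.

Linearization at the target gives no information. A normal displacement $h$ of the boundary acts to first order as the boundary datum $-h\,\partial_\nu y$, which vanishes with $y$. Moreover, \eqref{heat} is linear for each motion, so every successful control is a counterexample to backward uniqueness. Our main result is the following.

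\begin{theorem}\label{main}
Let $T>0$, let $y_0\in L^2(\Omega_0)\setminus\{0\}$ and let $\mu$ be a modulus.
\begin{itemize}
\item[(i)] Assume that $y_0$ changes sign and that
\begin{equation}\label{nonosgood}
\int_0^1\frac{ds}{\mu(s)}<\infty .
\end{equation}
Then there is a $\mu$-motion with $\Omega(T)=\Omega_0$ whose solution satisfies $y(T)=0$. This motion is $C^\infty$ in $(t,x)$ except at one time, and all the sets $\Omega(t)$ contain a fixed ball $\omega$.
\item[(ii)] Assume that $y_0$ does not change sign, or that \eqref{nonosgood} fails and $\mu(s)=O(s^\alpha)$ as $s\to0$ for every $\alpha<1$. Then no $\mu$-motion has a solution with $y(T)=0$.
\end{itemize}
\end{theorem}

For instance, (i) applies when $\mu(s)\sim s\log^2(1/s)$, so a single motion can be H\"older of every exponent less than one. Part (ii) covers Lipschitz and log-Lipschitz motions. When $d=2$, our control takes its values in one of the classes $\mathcal O_\omega^N$ of \v{S}ver\'ak \cite{S} that are used in \cite{TZZ}.

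The deformation in (i) is large in general. On a suitable domain, however, extinction is produced by arbitrarily small ones.

\begin{corollary}\label{small}
There is a smooth domain $D_0$, isotopic to $\Omega_0$, with the following property. Let $0<\alpha<1$, $n\in\mathbb N$ and $\delta>0$. Every Dirichlet eigenfunction of $D_0$ with a large enough eigenvalue is driven to zero in time $\delta$ by a motion such that $\|X-\Id\|_{C^\alpha([0,\delta];C^n)}\le\delta$.
\end{corollary}

Control by the shape of the domain was studied by Chenais and Zuazua \cite{CZ} for elliptic equations. For the heat equation, Touboul \cite{To} proved approximate controllability of the linearized problem and local controllability of a semi-discrete version. More is known for conservative equations: see \cite{Gu} for the string, \cite{Be,Mo} for local exact controllability of the Schr\"odinger equation in one-dimensional or radial geometries, and Duca, Joly and Turaev \cite{DJT} for its global approximate controllability. In \cite{PTZ} the moving shape is the support of a heat source in a fixed domain, which is a different problem. We know of no earlier null controllability result for \eqref{heat}.

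For parabolic operators with variable coefficients, backward uniqueness holds under Lipschitz regularity in time \cite{LM}. Del Santo and Prizzi \cite{DP} showed that the Osgood condition is the threshold. The counterexamples, due to Miller \cite{Mi}, Mandache \cite{Ma} and \cite{DP}, follow Pli\'s \cite{Pl} in passing the solution to higher and higher modes. Related cascades appear in \cite{KLP,Ro}. In all these constructions the coefficients are chosen in the interior of the domain. Here the equation is fixed and only the boundary can be chosen. The positive result of \cite{DP} does not apply either, since straightening a non-Lipschitz motion produces a drift which is only a distribution in time.

The proof of (i) rests on a cycle that raises the frequency of the solution. We first enlarge the domain in a region where the solution is exponentially small, so that its frequency does not change. We then shrink the domain back, and a dimension count based on Weyl's law gives a solution whose frequency increases. Exponentially small displacements of the boundary remove the errors and connect the two solutions exactly. Infinitely many cycles fit into a finite time under \eqref{nonosgood}. Cycles whose two halves preserve different spectral quantities were used by Turaev \cite{Tu} and in \cite{DJT} for slow deformations of quantum systems. Our cycles are fast and must be exact, because any residual low mode would soon dominate.

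Section \ref{pre} collects some tools and defines the reference domains. Section \ref{loc} treats small displacements of the boundary, and Section \ref{cyc} constructs the cycle. Theorem \ref{main} is proved in Section \ref{pro}, and Section \ref{con} lists some open questions.

\section{Preliminaries}\label{pre}

We write $\|\cdot\|$ for the $L^2$ norm in space and $\nu$ for the outer normal. If $y$ solves \eqref{heat}, then $(|y|-\epsilon)_+$ is a subsolution of the heat equation in $(0,T)\times\R^d$ for every $\epsilon>0$. Hence so are $|y|$ and $y^2$, and
\begin{equation}\label{gauss}
|y(t)|\le \mathcal G_{t-s}*|y(s)|\qquad(s<t),
\end{equation}
where $\mathcal G_t$ is the Gaussian kernel. Solutions are therefore unique, and their $L^2$ and $L^\infty$ norms do not increase.

A motion is \emph{smooth} if it is $C^\infty$ in $(t,x)$. Its solutions exist and are smooth up to the boundary for $t>0$. Every smooth family of smooth bounded domains comes from a smooth motion, by the isotopy extension theorem \cite[Chapter 8]{Hi}. The smooth motions that we concatenate are stationary near their endpoints.

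In a fixed domain, the ratio $\|\nabla y\|/\|y\|$ does not increase. If it is at most $k$ initially, then $\|y(t)\|\ge e^{-k^2t}\|y(0)\|$.

\subsection{A frequency function}
The next lemma is a variant of Poon's monotonicity formula \cite{Po}.

\begin{lemma}\label{freq}
Let $y$ solve \eqref{heat} for a smooth motion. Let $p\in C_c^\infty(\R^d)$ satisfy $\partial_\nu p\le-1$ on every $\partial\Omega(t)$. Let $g(t)$ be a smooth upper bound for the normal speed of the boundary, with $g\le B$, $|g'|\le B^2$ and $|g''|\le B^3$ for some $B\ge1$. Set
$$
H(t)=\int y^2e^{g(t)p}\,dx,\qquad N(t)=-\frac{H'(t)}{2H(t)} .
$$
There is $C_0$, depending only on $p$, such that as long as $H>0$,
$$
N+C_0B^4>0,\qquad N'\le C_0(1+g)(N+C_0B^4).
$$
In particular, $H$ never vanishes if $y_0\neq0$.
\end{lemma}

\begin{proof}
Set $q=gp$, $V=\partial_tq+\Delta q+|\nabla q|^2$, $L=\Delta+\nabla q\cdot\nabla$ and $I=\int|\nabla y|^2e^q$. Let $v$ be the outer normal velocity. We have $(\partial_t+\nabla q\cdot\nabla)y=Ly$, and $Ly=(\partial_\nu q-v)\partial_\nu y$ on the boundary. Differentiating along the flow of $\nabla q$ and integrating by parts, we get $H'=-2I+\int Vy^2e^q$ and
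\begin{multline*}
I'=-2\int(Ly)^2e^q+\int\big(V|\nabla y|^2-2\nabla^2q(\nabla y,\nabla y)\big)e^q\\
-\int_{\partial\Omega(t)}(v-\partial_\nu q)|\partial_\nu y|^2e^q .
\end{multline*}
The last integral is nonnegative, since $v\ge-g\ge\partial_\nu q$.

Normalize $H=1$ at the time considered. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(e^qdx)$, and set $\Lambda=I/H$ and $r=Ly+\Lambda y$. We have $\|V\|_{C^1_x}\le CB^2$, $|\partial_tV|\le CB^3$ and $|N-\Lambda|\le CB^2$. Since $\int V|\nabla y|^2e^q=-\langle Vy,Ly\rangle-\langle y,\nabla V\cdot\nabla y\rangle$,
$$
\Lambda'\le-2\langle r,r\rangle-\langle Vy,r\rangle+Cg\Lambda+CB^2\Lambda^{1/2}.
$$
Differentiating $N-\Lambda=-\langle Vy,y\rangle/(2H)$ in the same way gives $(N-\Lambda)'=-\langle Vy,r\rangle+O(B^4)$. Hence $N'\le C(1+g)(\Lambda+B^4)$, and the lemma follows.
\end{proof}

\subsection{Propagation of smallness}
We use two known inequalities. The first is obtained by chaining the local interpolation inequalities of Lebeau and Robbiano \cite[Section 3]{LR}. Its stability under perturbation follows by pulling back to a fixed domain, since the hypotheses on the Carleman weights are open conditions on the coefficients. See also \cite{ARRV} for the dependence of such constants on the data.

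\begin{lemma}\label{interp}
Let $O\subset\R^d$ be a smooth open set and $Z$ a bounded open set with $O\cap Z$ connected. Let $Z_0\subset Z$ be compact, and let $Z_1\subset Z$ be an open set meeting $\partial O$. There exist $\theta\in(0,1)$ and $C$ such that the following holds for every $O'$ sufficiently $C^\infty$-close to $O$ near $\overline Z$. If $U$ is harmonic in $(O'\cap Z)\times(-1,1)$ and vanishes on $(\partial O'\cap Z)\times(-1,1)$, then
$$
\|U(\cdot,0)\|_{L^2(O'\cap Z_0)}\le C\big(\sup|U|\big)^{1-\theta}\Big(\sup_{(\partial O'\cap Z_1)\times(-1,1)}|\partial_\nu U|\Big)^\theta .
$$
\end{lemma}

\begin{lemma}[\cite{Ve,AEWZ}]\label{anal}
Let $Q\subset\R^d$ be a closed box and $\mathcal U$ a neighborhood of $Q$ in $\mathbb C^d$. There exist $\theta\in(0,1)$ and $C$ such that
$$
\sup_Q|F|\le C\big(\sup_{\mathcal U}|F|\big)^{1-\theta}\big(\sup_S|F|\big)^\theta
$$
for every $F$ holomorphic in $\mathcal U$ and every measurable $S\subset Q$ with $|S|\ge|Q|/4$.
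\end{lemma}

\subsection{The reference domains}
Write $x=(x_1,x')$. A point of $\overline{\Omega_0}$ farthest from the origin is a point of strict convexity. After a small isotopy and a similarity, the part of $\Omega_0$ in $\{x_1>0\}$ is therefore a spherical cap about the $x_1$-axis. We may also flatten a piece of the boundary in $\{x_1<0\}$.

The cap has the form $\{|x'|^2<W(x_1)\}$, where the profile $W$ is positive up to a simple zero. Two such profiles that agree near $x_1=0$ give isotopic domains: stretch the $x_1$-axis, then interpolate linearly. Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. On $[0,1]$, fix a positive profile equal to that of the cap near $0$ and to $2x_1$ near $1$. Continue it by
$$
W(x_1)=2x_1-\rho^2x_1^2\,\zeta(x_1)+\sigma\zeta'(x_1)\qquad(x_1\ge1),
$$
where $\rho>0$ and $\sigma\in[0,\sigma_0]$ are small. Let $G_{\rho,\sigma}$ be the resulting domain, and set
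$$
D_\sigma=\rho\,G_{\rho,\sigma},\qquad a=1/\rho .
$$
The domains $D_\sigma$ are isotopic to $\Omega_0$, and $|D_\sigma|\ge|D_0|+c\sigma$. In $\{x_1\ge2\rho\}$ they all coincide with the long ellipsoid
$$
\mathcal E=\{|x'|^2+(1-x_1/a)^2<1\}.
$$
Let $\gamma$ be a closed $(d-1)$-dimensional cube in the interior of the flat part of $\partial D_\sigma$. For a large number $R$, set
$$
\Gamma=\partial\mathcal E\cap\{R\rho<x_1<2a-R\rho\},
$$
and define $\Gamma'$ in the same way with $R/2$ in place of $R$.

The number $R$ will be chosen in terms of $d$, and then $\rho$ and $\sigma_0$ will be chosen small. \emph{The letters $K,K_1$ denote constants that depend only on $d$.} The constants $C,c,C_n$ may depend on $R$ and $\rho$, but not on $\sigma$ or on the frequencies $k,m$. These frequencies are always taken large, so that factors such as $Ck^C$ are bounded by $e^k$.

Let $E_\sigma(k)$ be the span of the Dirichlet eigenfunctions of $D_\sigma$ with eigenvalue at most $k^2$. For $f\in E_\sigma(k)$, elliptic regularity gives $\|f\|_{C^n}\le C_nk^{C_n}\|f\|$. Dirichlet--Neumann bracketing with cubes of side $k^{-1/2}$ gives Weyl's law in the form
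\begin{equation}\label{weyl}
\dim E_\sigma(k)=c_d|D_\sigma|k^d\big(1+O(k^{-1/2})\big),
\end{equation}
uniformly in $\sigma$.

\section{Control by small displacements of the boundary}\label{loc}

\subsection{Observation of low modes}
The point of the next result is that the exponent in the first inequality does not depend on $R$.

\begin{proposition}\label{obs}
For every large $R$, if $\rho$ and $\sigma_0$ are small enough, then for all large $m$ and all $f\in E_\sigma(m)$,
$$
\sup_{[0,1/m]\times\Gamma}|\partial_\nu e^{t\Delta}f|\ge e^{-Km}\|f\|,\qquad
\sup_{[0,1/m]\times\gamma}|\partial_\nu e^{t\Delta}f|\ge e^{-Cm}\|f\|.
$$
\end{proposition}

\begin{proof}
Let $\|f\|=1$. The function $U(\cdot,s)=\cosh(s\sqrt{-\Delta})f$ is harmonic in $D_\sigma\times\R$, and $|U|\le m^Ce^{m|s|}$. Set $S=\sup_{\Gamma\times(-1,1)}|\partial_\nu U|$.

Let $w(z)=(2\rho z-\rho^2z^2)^{1/2}\le1$ be the radius of $\mathcal E$ at $x_1=z$. We cover $D_\sigma$ by the two ends $\{x_1\le2R\rho\}$ and $\{x_1\ge2a-2R\rho\}$, together with finitely many slices $\{|x_1-z|\le w(z)\}$, where $2R\rho\le z\le2a-2R\rho$. On one of these pieces the norm of $f$ is at least $c$.

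Suppose that it is a slice. The boundary of $D_\sigma$ in $\{|x_1-z|<2w(z)\}$ lies in $\Gamma$. After translation and division by $w(z)$, the domain there is
$$
|x'|^2<1+\alpha x_1-\rho^2x_1^2,\qquad |\alpha|\le 2\rho/w(z)\le\sqrt{2/R}.
$$
This is a small perturbation of the unit cylinder. Lemma \ref{interp} thus applies with an exponent $\theta_0=\theta_0(d)$, and gives $S\ge m^{-C}e^{-m/\theta_0}$.

Suppose that it is an end. After division by $\rho$, the domain near this end converges smoothly on compact sets, as $\rho,\sigma\to0$, to $G_{0,0}$ or to a paraboloid. Lemma \ref{interp} applies, with observation on part of $\Gamma$, with an exponent $\theta_1$ that depends on $R$ but not on $\rho$. It involves only the values $|s|<\rho$, so $S\ge m^{-C}e^{-\rho m/\theta_1}$. We take $\rho\le\theta_1$. In both cases, $S\ge e^{-Km}$.

For $x\in\Gamma$, the function $F(t)=\partial_\nu e^{t\Delta}f(x)$ is entire and bounded by $e^{3m}$ for $|t|\le2/m$. Let $S_0$ be the first supremum in the statement. By the two-constants theorem, $|F|\le e^{3m}S_0^\vartheta$ for $|t|\le1/m$, where $\vartheta>0$ is absolute. Cauchy's inequalities give, for $|s|<1$,
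$$
|\partial_\nu U(x,s)|\le\sum_{n\ge0}\frac{|F^{(n)}(0)|}{(2n)!}\le e^{3m}S_0^\vartheta\sum_{n\ge0}\frac{n!\,m^n}{(2n)!}\le e^{4m}S_0^\vartheta .
$$
This proves the first inequality. For the second, apply Lemma \ref{interp} to the whole of $D_\sigma$ with observation in $\gamma$, use compactness in $\sigma$, and repeat the last paragraph.
\end{proof}

\subsection{One control step}
A \emph{ripple} of $D_\sigma$ is the motion with boundary $\{x+h(t,x)\nu(x):x\in\partial D_\sigma\}$, where $h$ is smooth, small, and zero near both ends of the time interval. We call it \emph{$k$-small} if $\|h\|_{C^n}\le C_ne^{-k}$ for all $n$. Here and below, $C^n$ norms are taken in $(t,x)$.

For $f\in E_\sigma(m)$ we set $\psi_f(t)=e^{(4/m-t)\Delta}f$. Since $\|e^{\Delta/m}f\|\ge e^{-m}\|f\|$, the bounds of Proposition \ref{obs} hold for $\partial_\nu\psi_f$ on the time interval $[2/m,3/m]$. We fix a nonnegative $\beta_0\in C_c^\infty(1,4)$ equal to $1$ on $[2,3]$.

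\begin{lemma}\label{step}
Let $\beta\in C_c^\infty((1/m,4/m)\times\partial D_\sigma)$ be nonnegative, and assume that
\begin{equation}\label{coer}
\iint\beta\,|\partial_\nu\psi_f|^2\ge e^{-Lm}\|f\|^2\qquad\forall f\in E_\sigma(m).
\end{equation}
For every $z_0\in L^2(D_\sigma)$ there is $f\in E_\sigma(m)$, with $\|f\|\le e^{Lm}\|z_0\|$, such that the solution $z$ of the heat equation in $D_\sigma$ with initial datum $z_0$ and boundary datum $\beta\,\partial_\nu\psi_f$ satisfies $z(4/m)\perp E_\sigma(m)$.

Let moreover $\bar y=e^{t\Delta}\bar y_0$, and let $h$ be a ripple supported in $1/m<t<4/m$ such that $-h\,\partial_\nu\bar y=\beta\,\partial_\nu\psi_f$. Then the solution $y$ for this ripple with $y(0)=\bar y_0+z_0$ satisfies
\begin{equation}\label{quad}
\|(y-\bar y-z)(t)\|\le C\big(\|h\|_\infty\|z\|_{C^3}+\|h\|_\infty^2\|\bar y\|_{C^4}\big)\qquad(t\ge4/m),
\end{equation}
the norms on the right being taken on $[1/m,4/m]\times\overline{D_\sigma}$.
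\end{lemma}

\begin{proof}
For $\tilde f\in E_\sigma(m)$, Green's formula gives
$$
\int z(4/m)\tilde f=\int z_0\,\psi_{\tilde f}(0)-\iint\beta\,\partial_\nu\psi_f\,\partial_\nu\psi_{\tilde f}.
$$
The first claim follows from \eqref{coer} and the Lax--Milgram lemma.

Extend $\bar y$ and $z$ across $\partial D_\sigma$ by a fixed linear operator in $x$ that is bounded on each $C^n$. On the displaced boundary, the terms $h\,\partial_\nu\bar y$ and $z$ of the Taylor expansion cancel, so $|\bar y+z|$ is bounded by the right side of \eqref{quad}. The functions $(\partial_t-\Delta)z$ and $(\partial_t-\Delta)\bar y$ vanish on $\overline{D_\sigma}$ with their derivatives. They therefore satisfy the same bound in the displaced domain. Since $y=\bar y+z$ at $t=1/m$, the maximum principle gives \eqref{quad} at $t=4/m$, and hence at later times.
\end{proof}

By parabolic regularity, $\|z\|_{C^3}\le m^C\|z_0\|+C\|\beta\,\partial_\nu\psi_f\|_{C^n}$ for some fixed $n$.

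\subsection{Local exact controllability}
We iterate Lemma \ref{step} as in \cite{LR}. As in the bilinear setting of \cite{ACU}, the quadratic remainder absorbs the growing cost. The new difficulty is that $\partial_\nu\bar y$ may vanish and oscillate.

\begin{proposition}\label{exact}
Let $k$ be large. Let $\bar y_0\in H_0^1(D_\sigma)$ and $y_0\in L^2(D_\sigma)$ satisfy
$$
\|\nabla\bar y_0\|\le k\|\bar y_0\|,\qquad\|y_0-\bar y_0\|\le e^{-k^{5/4}}\|\bar y_0\|.
$$
Then a $k$-small ripple steers $y_0$ to $e^{\Delta/k}\bar y_0$ in time $1/k$.
\end{proposition}

\begin{proof}
Let $\|\bar y_0\|=1$, $\bar y=e^{t\Delta}\bar y_0$ and $b=\partial_\nu\bar y$. For $t\ge1/(2k)$, the $C^n$ norms of $\bar y$ are at most $C_nk^{C_n}$. Fix $t_0\in[1/(2k),3/(4k)]$ and $m\ge k^{9/8}$. We apply Lemma \ref{step}, with time origin $t_0$, to
$$
\beta=\beta_0(m(t-t_0))\,b^2,\qquad h=-\beta_0(m(t-t_0))\,b\,\partial_\nu\psi_f .
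$$

Let us check \eqref{coer}, for $\|f\|=1$. We use the variables $(m(t-t_0),x)$ in the box $Q=[2,3]\times\gamma$. If $\phi$ is a normalized eigenfunction with eigenvalue $\lambda$, then $e^{s\sqrt\lambda}\phi(x)$ extends harmonically across the flat part by odd reflection. So $\partial_\nu\phi$ extends to a fixed complex neighborhood of $\gamma$, with the bound $Ce^{C\sqrt\lambda}$. Summing the eigenfunction expansions, we find that $b$ and $\partial_\nu\psi_f$ are holomorphic and bounded by $e^{Cm}$ in a fixed complex neighborhood of $Q$. For $b$ this uses $\operatorname{Re}t\ge1/(4k)$ and $\sum_\lambda e^{C\sqrt\lambda-\lambda/(4k)}\le e^{Ck}$.

Both functions have supremum at least $e^{-Cm}$ on $Q$, by Proposition \ref{obs}. For $b$, note that $\|\bar y(t)\|\ge e^{-k}$, whereas the part of $\bar y(t)$ orthogonal to $E_\sigma(m)$ has $C^1$ norm at most $k^Ce^{-m^2/(4k)}$, which is negligible. By Lemma \ref{anal}, after increasing $C$, each function has modulus at least $e^{-Cm}$ on three quarters of $Q$. Both then do so on half of $Q$. This proves \eqref{coer} with a constant $L$.

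Let $A$ be a large constant, and assume that $\|(y-\bar y)(t_0)\|\le e^{-Am}$. We get
$$
\|h\|_{C^n}+\|z\|_{C^3}\le C_ne^{(L+1-A)m}.
$$
After the ripple we wait for a time $A/m$, during which $z$ decays by a factor $e^{-Am}$. If $A$ is large enough, \eqref{quad} gives
$$
\|(y-\bar y)(t_0+(A+4)/m)\|\le e^{(2L+3-2A)m}\le e^{-3Am/2},
$$
and $\|h\|_{C^n}\le C_ne^{-m}$.

We keep the domain fixed until time $1/(2k)$, and then repeat this step with $m_j=(3/2)^jk^{5/4}/A$, $j\ge0$. The steps take a total time $O(k^{-5/4})$. The ripples tend to zero in every $C^n$, so their concatenation is smooth and $k$-small. At the time where they accumulate, $y=\bar y$.
\end{proof}

Since lower modes grow relatively to higher ones, this local result has a global consequence.

\begin{corollary}\label{down}
Let $k$ be large. Let $u\ne0$ satisfy $u\perp E_\sigma(k)$ and $\|\nabla u\|\le2k\|u\|$, and let $v\in E_\sigma(k-\sqrt k)\setminus\{0\}$. Then a $k$-small ripple steers $u$ to a positive multiple of $v$ in time $\tau=k^{-1/5}$.
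\end{corollary}

\begin{proof}
Let $v_0$ be the positive multiple of $e^{-\tau\Delta}v$ with norm $e^{-(2k)^{5/4}}\|u\|$. Proposition \ref{exact}, with $2k$ in place of $k$, steers $u$ onto the trajectory $e^{t\Delta}(u+v_0)$. At $t=\tau/2$,
$$
\frac{\|e^{t\Delta}u\|}{\|e^{t\Delta}v_0\|}\le\exp\big((2k)^{5/4}-\tfrac12k^{13/10}\big)\le e^{-k^{5/4}} .
$$
A second application of the proposition leads onto the trajectory $e^{t\Delta}v_0$.
\end{proof}

\section{Raising the frequency}\label{cyc}

\subsection{Eigenfunctions that avoid the tips}
We need the classical bouncing ball modes of the ellipsoid \cite{KR}, with some crude bounds that we now prove. Let $\ell=\sqrt{a^2-1}$, and introduce the coordinates
$$
x_1=a-\ell\cosh\xi\cos\eta,\qquad|x'|=\ell\sinh\xi\sin\eta\qquad(\xi\ge0,\ 0\le\eta\le\pi).
$$
Then $\mathcal E=\{\xi<\xi_0\}$, where $\ell\sinh\xi_0=1$. Set $\kappa=k\ell$. The function $\varphi=\Xi(\xi)\Theta(\eta)$ solves $(\Delta+k^2)\varphi=0$ in $\R^d$ if $\Xi$ and $\Theta$ are the regular even solutions of
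\begin{align*}
\Xi''+(d-2)\coth\xi\ \Xi'+(\kappa^2\cosh^2\xi-e_\kappa)\,\Xi&=0,\\
\Theta''+(d-2)\cot\eta\ \Theta'-(\kappa^2\cos^2\eta-e_\kappa)\,\Theta&=0.
\end{align*}
We take for $\Theta>0$ the ground state of $-\Delta_{S^{d-1}}+\kappa^2\cos^2\eta$, and for $e_\kappa$ its eigenvalue. A test function supported within $\kappa^{-1/2}$ of the equator shows that $0\le e_\kappa\le C\kappa$. We normalize by $\Xi(0)=1$ and $\Theta(3\rho)=1$, and we set $M=(\sqrt R-3)/4$.

\begin{lemma}\label{modes}
The set $\mathcal K$ of those $k$ for which $\varphi$ vanishes on $\partial\mathcal E$ meets every interval $[k,k+C\log k]$ with $k$ large. For large $k\in\mathcal K$,
\begin{gather}
|\varphi|\le1\quad\text{in }\mathcal E\cap\{x_1\le4\rho\},\label{tip}\\
\Theta\ge e^{Mk}\quad\text{and}\quad|\partial_\nu\varphi|\ge k^{-C}\Theta\quad\text{on }\Gamma'.\label{trace}
\end{gather}
Moreover, $|\nabla^n\varphi|\le C_nk^{C_n}\Theta(\eta(x))$ within distance $1/k$ of each $x\in\Gamma'$.
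\end{lemma}

\begin{proof}
Set $\varpi=(\kappa^2\cosh^2\xi-e_\kappa)^{1/2}=\kappa\cosh\xi+O(1)$, and write $\Xi=r\cos\vartheta$, $\Xi'=-\varpi r\sin\vartheta$, with $\vartheta(0)=0$. Then
$$
\vartheta'=\varpi-P\sin\vartheta\cos\vartheta,\qquad r'=-Pr\sin^2\vartheta,
$$
where $P=(d-2)\coth\xi+\varpi'/\varpi$ satisfies $0\le P\le C/\xi$ on $(0,\xi_0+1]$. Hence $|\Xi|\le r\le1$. The equation then gives $|\Xi'|\le C\kappa^2\xi$, so $\Xi\ge1/2$ on $[0,c/\kappa]$. Integrating from $c/\kappa$ to $\xi_0$, we obtain
$$
\vartheta(\xi_0)=k+O(\log k),\qquad r(\xi_0)\ge k^{-C}.
$$
Since $\vartheta(\xi_0)$ is continuous in $k$, this proves the claim on $\mathcal K$ and the second bound in \eqref{trace}.

The function $\Theta$ is symmetric about $\pi/2$. The flux $\sin^{d-2}\eta\ \Theta'$ vanishes at $0$ and at $\pi/2$, and its derivative is first positive and then negative. So $\Theta$ increases on $[0,\pi/2]$. There, $w=\Theta'/\Theta\ge0$ solves
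$$
w'=\kappa^2\cos^2\eta-e_\kappa-w^2-(d-2)\cot\eta\ w,\qquad w(0)=0.
$$
Thus $w\le\kappa$, and the derivative bounds follow from the two differential equations. On $[\rho,\pi/4]$ we have $w'\ge\kappa^2/5$ whenever $w\le\kappa/2$. Hence $w\ge\kappa/2$ on $[2\rho,\pi/4]$.

We may assume that $\sqrt R\rho\le\pi/4$ and $\ell\rho\ge1/2$. Then $\Theta(\sqrt R\rho)\ge e^{Mk}$. It remains to note that $\sqrt R\rho\le\eta\le\pi-\sqrt R\rho$ on $\Gamma'$, and that $\eta\le3\rho$ in $\mathcal E\cap\{x_1\le4\rho\}$.
\end{proof}

\subsection{Expansion at constant frequency}
For $k\in\mathcal K$, let $\Pi_\sigma$ be the spectral projector of $D_\sigma$ onto the eigenvalues in $[k^2-1,k^2+1]$.

\begin{proposition}\label{expand}
If $R$ is large enough, the following holds for all large $k\in\mathcal K$ and all $\varepsilon\in(0,\sigma_0]$. There is a smooth motion from $D_0$ to $D_\varepsilon$, of duration at most $2k^{-1/5}$, which steers a nonzero element of $\operatorname{ran}\Pi_0$ to a nonzero element of $\operatorname{ran}\Pi_\varepsilon$. It consists of $k$-small ripples and of variations of $\sigma$ at speed at most $C\varepsilon k^{1/5}$.
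\end{proposition}

\begin{proof}
We work with $w=e^{k^2t}y$, which solves $\partial_tw=(\Delta+k^2)w$.

\noindent\textbf{Step 1.} We define reference solutions. Let $\chi=\zeta(x_1/\rho-1)$. The function $\chi\varphi$ vanishes for $x_1\le2\rho$ and on every $\partial D_\sigma$. The error $F=(\Delta+k^2)(\chi\varphi)$ is supported in $\{2\rho\le x_1\le3\rho\}$. By \eqref{tip} and elliptic regularity, $\|F\|_{C^n}\le C_nk^{C_n}$. Set
$$
\Phi_\sigma(t)=e^{t(\Delta+k^2)}\Pi_\sigma(\chi\varphi),\qquad r=\Phi_\sigma-\chi\varphi .
$$
The spectral theorem gives $\|r(0)\|\le\|F\|$. Also, $(\Delta+k^2)r(0)=\Pi_\sigma F-F$ and $\partial_tr=e^{t(\Delta+k^2)}\Pi_\sigma F$. Elliptic regularity now yields
\begin{equation}\label{rest}
\|r\|_{C^n([0,1]\times\overline{D_\sigma})}\le C_nk^{C_n}.
\end{equation}
By \eqref{trace}, it follows that $|\partial_\nu\Phi_\sigma|\ge k^{-C}\Theta$ on $[0,1]\times\Gamma'$. Since $\Phi_\sigma(t)\in E_\sigma(2k)$, this implies $\|\Phi_\sigma(t)\|\ge1$.

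\noindent\textbf{Step 2.} We claim that there is $K_1$ with the following property. If
$$
\|(w-\Phi_\sigma)(t_0)\|\le\delta\le e^{2k},\qquad 0\le t_0\le1/2,
$$
then a $k$-small ripple of $D_\sigma$ achieves
\begin{equation}\label{contract}
\|(w-\Phi_\sigma)(t_0+K_1/k)\|\le e^{-2k}\delta .
\end{equation}

Set $y(t)=e^{-k^2t}w(t_0+t)$, $\bar y(t)=e^{-k^2t}\Phi_\sigma(t_0+t)$ and $m=2k$. Let $\beta=\beta_0(mt)\beta_1(x)$, where $\beta_1\in C_c^\infty(\Gamma')$ is nonnegative and equals $1$ on $\Gamma$. If $\|f\|=1$, Proposition \ref{obs} gives a point where $\beta=1$ and $|\partial_\nu\psi_f|\ge e^{-Km}$. Both functions have Lipschitz constant at most $m^C$. So \eqref{coer} holds with $L$ depending only on $d$.

We apply Lemma \ref{step} with $h=-\beta\,\partial_\nu\psi_f/\partial_\nu\bar y$. By Step 1 and Lemma \ref{modes},
$$
\|z\|_{C^3}\le e^{Kk}\delta,\qquad|\partial^\alpha h|\le C_\alpha e^{Kk}\delta/\Theta\le C_\alpha e^{(K-M)k}\delta .
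$$
The norm $\|\bar y\|_{C^4}$ in \eqref{quad} is too large here, so we refine that estimate. Near $\Gamma'$ we have $\bar y=e^{-k^2t}(\varphi+r)$. The term $e^{-k^2t}\varphi$ solves the heat equation across the boundary, and we use it as its own extension. It contributes only a Taylor remainder on the displaced boundary, bounded pointwise by $k^Ch^2\Theta$. The proof of \eqref{quad}, together with \eqref{rest}, thus gives
$$
\|y-\bar y-z\|\le C\|h\|_\infty\|z\|_{C^3}+k^C\sup(h^2\Theta)\le e^{(K-M)k}\delta^2,
$$
after increasing $K$. For $t\ge2/k$ we also have $\|z(t)\|\le e^{Kk-4k^2(t-2/k)}\delta$. The left side of \eqref{contract} is therefore at most
$$
\big(e^{(K+8-3K_1)k}+e^{(K+K_1+2-M)k}\big)\delta .
$$
We take $K_1=K+4$, and then fix $R$ so large that $M\ge K+K_1+5$. This is possible because $K$ does not depend on $R$. The claim follows.

\noindent\textbf{Step 3.} We start from $w=\Phi_0(0)$ and divide $[0,\varepsilon]$ into $\lfloor k^{4/5}/(K_1+1)\rfloor$ equal intervals. We move $\sigma$ across each of them in time $1/k$, and after each move we apply Step 2 once.

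Suppose that before a move, $w$ is within distance $1$ of some $\Phi_\sigma(t)$ with $t\le1$. The moving part of the boundary lies where $\chi\varphi=0$. So $w-\chi\varphi$ has zero boundary values and solves
$$
(\partial_t-\Delta-k^2)(w-\chi\varphi)=F .
$$
By the energy inequality and \eqref{rest}, after the move from $\sigma$ to $\sigma'$ we have $\|w-\Phi_{\sigma'}(0)\|\le k^Ce^k\le e^{2k}$. Step 2 brings the distance back to $1$, and the induction continues.

In this way we reach $D_\varepsilon$ in time at most $k^{-1/5}$. We then apply Step 2 another $\lceil2k^{1/4}\rceil$ times with the same $\Phi_\varepsilon$. This takes a time $O(k^{-3/4})$ and gives $\|w-\Phi_\varepsilon\|\le e^{-(2k)^{5/4}}\|\Phi_\varepsilon\|$. Finally, Proposition \ref{exact}, with $2k$ in place of $k$, steers $w$ exactly onto $\Phi_\varepsilon$.
\end{proof}

From now on $R$, $\rho$ and $\sigma_0$ are fixed.

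\subsection{Compression}

\begin{lemma}\label{compress}
There is $c_0>0$ with the following property. Let $k$ be large, $\tau=k^{-1/5}$, and let $\varepsilon\ge\tau$ be small. There is a smooth variation of $\sigma$ from $\varepsilon$ to $0$, of duration $\tau$ and speed at most $C\varepsilon/\tau$, which steers some $v\in E_\varepsilon(k-5\sqrt k)$ to a state $u\ne0$ with
$$
u\perp E_0\big((1+c_0\varepsilon)k\big),\qquad\|\nabla u\|\le2k\|u\|.
$$
\end{lemma}

\begin{proof}
Take $\sigma(t)=\varepsilon(1-\zeta(3t/\tau))$. Since $|D_\varepsilon|\ge|D_0|+c\varepsilon$ and $\varepsilon\ge k^{-1/5}$, \eqref{weyl} gives
$$
\dim E_\varepsilon(k-5\sqrt k)>\dim E_0\big((1+c_0\varepsilon)k\big)
$$
for a small constant $c_0$. The evolution is linear, so some $v\ne0$ in the first space has a final state $u$ orthogonal to the second.

We apply Lemma \ref{freq} with a fixed $p$. We take $g=(C\varepsilon/\tau)g_0(t/\tau)$, where $g_0\in C_c^\infty(0,1)$ is nonnegative and equals $1$ on $[1/3,2/3]$. Then $B=C/\tau$ is admissible. Near both endpoints, $N=\|\nabla y\|^2/\|y\|^2$. Hence $u\neq0$ and
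$$
\|\nabla u\|^2/\|u\|^2\le(k^2+Ck^{4/5})e^{C\varepsilon}\le4k^2. \qedhere
$$
\end{proof}

\subsection{The cascade}

\begin{proposition}\label{cascade}
Assume \eqref{nonosgood}. Let $k$ be large, and let $u\in H_0^1(D_0)$ satisfy
\begin{equation}\label{level}
u\ne0,\qquad u\perp E_0(k),\qquad\|\nabla u\|\le2k\|u\| .
\end{equation}
Then a $\mu$-motion of $D_0$ steers $u$ to zero at a time
$$
T_*\le C\int_0^{k^{-1/5}}\frac{ds}{\mu(s)} .
$$
The motion is smooth for $t<T_*$, it satisfies $X(T_*)=\Id$, and its constants in \eqref{motion} do not depend on $k$.
\end{proposition}

\begin{proof}
Set $\tau=k^{-1/5}$ and $\varepsilon=\mu(\tau)\ge\tau$. By Lemma \ref{modes}, there is $k'\in\mathcal K\cap[k-3\sqrt k,k-2\sqrt k]$. A cycle consists of the following operations, in which states are understood up to positive factors.
\begin{itemize}
\item[(a)] Corollary \ref{down} steers $u$ to the initial state of Proposition \ref{expand} for $k'$.
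\item[(b)] Proposition \ref{expand} leads to $D_\varepsilon$, with a nonzero state in $\operatorname{ran}\Pi_\varepsilon$.
\item[(c)] Corollary \ref{down}, with $k'-1$ in place of $k$, steers this state to the function $v$ of Lemma \ref{compress}.
\item[(d)] Lemma \ref{compress} leads back to $D_0$.
\end{itemize}
These take a time at most $8\tau$, and we then wait until time $10\tau$. The final state satisfies \eqref{level} with $k$ replaced by $(1+c_0\varepsilon)k$. The waiting period and \eqref{gauss} give
\begin{equation}\label{decay}
\|y(10\tau)\|_\infty\le C\tau^{-d/4}e^{-k^2\tau}\|u\| .
\end{equation}
We realize $\sigma\mapsto D_\sigma$ by a fixed isotopy, and the ripples by normal displacements with a fixed cutoff. Then $X=\Id$ at both ends of the cycle, and $\|\partial_tX(t)\|_{C^n}\le C_n\mu(\tau)/\tau$. By the concavity of $\mu$, \eqref{motion} holds within the cycle, with constants independent of $k$.

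We repeat the cycle with $k_0=k$, $\tau_j=k_j^{-1/5}$ and $k_{j+1}=(1+c_0\mu(\tau_j))k_j$. Then $k_j\to\infty$ and $\tau_j-\tau_{j+1}\ge c\,\tau_j\mu(\tau_j)$. Therefore
$$
T_*=10\sum_j\tau_j\le C\sum_j\frac{\tau_j-\tau_{j+1}}{\mu(\tau_j)}\le C\int_0^{\tau_0}\frac{ds}{\mu(s)} .
$$
Set $X(T_*)=\Id$. If $s<t$ lie in different cycles, we compare $X(s)$ and $X(t)$ with the identity at the nearest cycle endpoints in $[s,t]$. This gives \eqref{motion} on $[0,T_*]$. By \eqref{decay}, $y(t)\to0$ uniformly as $t\to T_*$.
\end{proof}

Corollary \ref{small} follows by taking $\mu(s)=s^{\alpha'}$ with $\alpha<\alpha'<1$, and $X=\Id$ after $T_*$. Indeed, the $C^\alpha$ norm in time of $X-\Id$ is $O(T_*^{\alpha'-\alpha})$, and $T_*\to0$ as $k\to\infty$.

\section{Proof of Theorem \ref{main}}\label{pro}

\begin{proof}[\textbf{Proof of part (i)}]
It remains to reach a state satisfying \eqref{level}. We do so in four steps.

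\noindent\textbf{Step 1.} We pass from $\Omega_0$ to $D_0$. After a short free evolution, $y$ is bounded, analytic in $\Omega_0$, and still changes sign. Its zero set has empty interior and $\Omega_0$ is connected. So there is a point $x_0\in\Omega_0$ in every neighborhood of which $y$ takes both signs.

Take a smooth isotopy from $\Omega_0$ to $D_0$, and compose it with translations so that it fixes $x_0$. We still call the final domain $D_0$. A ball about $x_0$ stays inside the domain. If the isotopy is run in a time tending to zero, the solution stays bounded, so its variation on a smaller ball tends to zero. Thus we reach $D_0$, as quickly as we wish, with a state that changes sign.

\noindent\textbf{Step 2.} We show how to erase parts of the solution. A \emph{loop} is a smooth motion from $D_0$ to $D_0$ whose domains all contain $x_0$. Let $\mathcal S$ be the set of strong limits in $L^2(D_0)$ of solution operators of loops with durations tending to zero. These operators are contractions, so $\mathcal S$ is closed under products and strong limits.

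Let $\mathcal B\subset D_0\setminus\{x_0\}$ be a closed ball. Join it, by an arc avoiding $x_0$, to a small ball outside $\overline{D_0}$, and let $\mathcal N$ be a thin connected neighborhood of the union. An isotopy supported in $\mathcal N$ carries the small ball onto $\mathcal B$ \cite[Chapter 8]{Hi}. Run it forward and then backward, in a time tending to zero, from a datum $f\in C_c(D_0)$. The solution is bounded. The final state tends to $f$ in $D_0\setminus\overline{\mathcal N}$. It tends to $0$ in the interior of $\mathcal B$, by \eqref{gauss}, because $y$ vanishes there at half time.

The measure of $D_0\cap\overline{\mathcal N}\setminus\mathcal B$ can be made arbitrarily small. So multiplication by $1_{D_0\setminus\mathcal B}$ belongs to $\mathcal S$. Taking products and limits, we find that $\mathcal S$ contains multiplication by $1_F$ for every finite union $F$ of closed balls in $D_0$.

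\noindent\textbf{Step 3.} We prove approximate controllability up to a positive factor. Fix signs $s_1,\dots,s_n$. A configuration $(z_1,\dots,z_n)$ of distinct points of $D_0$ is \emph{attainable} if loops of arbitrarily short duration lead from the state of Step 1 to a state with $s_iy(z_i)>0$ for all $i$. Some configuration is attainable, because the state of Step 1 takes both signs on open sets.

Let $(z_i)$ be attainable, let $a_i>0$, and let $p_t$ be the Dirichlet heat kernel of $D_0$. Let $F$ be the union of the balls centered at the $z_i$ with volumes $\epsilon a_i/|y(z_i)|$. As $\epsilon\to0$, the measures $\epsilon^{-1}1_Fy\,dx$ converge weakly to $\sum s_ia_i\delta_{z_i}$. Apply Step 2 and then wait for a time $t$. This shows that, in any time greater than $t$, we can reach states whose positive multiples approximate uniformly
\begin{equation}\label{kernels}
\sum_is_ia_i\,p_t(\cdot,z_i).
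\end{equation}

Let $4r$ be the least of the mutual distances of the $z_i$ and of their distances to $\partial D_0$. Let $|x-z_i|\le r$. Then $p_t(x,z_j)\le\mathcal G_t(3r)$ for $j\ne i$, and the maximum principle gives $p_t(x,z_i)\ge\mathcal G_t(r)-\sup_{s\le t}\mathcal G_s(4r)$. So for small $t$, the function \eqref{kernels} has sign $s_i$ at $x$. Every configuration within distance $r$ of $(z_i)$ is thus attainable.

Since $r$ is positive and continuous, the attainable configurations form an open and closed set. The space of configurations is connected because $d\ge2$. Hence all configurations are attainable, for all signs. For each $t>0$, the functions \eqref{kernels} are dense in $L^2(D_0)$, because $e^{t\Delta}$ is injective. Consequently, in an arbitrarily short time, we can approximate any element of $L^2(D_0)$ up to a positive factor.

\noindent\textbf{Step 4.} Choose an eigenfunction $u$ of $D_0$ and a number $k$ satisfying \eqref{level}, with $k$ so large that $T_*+1/k<T/4$. By Steps 1 and 3, in time less than $T/2$ we reach a state within relative distance $e^{-(2k)^{5/4}}$ of a positive multiple of $u$. Proposition \ref{exact} leads exactly to a positive multiple of $u$, and Proposition \ref{cascade} leads from there to zero. We use the remaining time to reverse the isotopy of Step 1.

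Apart from the cascade, all these motions are smooth, so their concatenation is a $\mu$-motion. For large $k$, every domain contains $x_0$. By compactness, they all contain a fixed ball about $x_0$.
\end{proof}

\begin{proof}[\textbf{Proof of part (ii)}]
If $y_0$ does not change sign, the strong maximum principle shows that $y(t)$ does not vanish in $\Omega(t)$ for $0<t\le T$.

Assume now that $\mu$ satisfies the second hypothesis, and suppose that $y$ first vanishes at a time $t_*>0$. After $t_*$ we keep the domain fixed and set $y=0$. Choose $t_-\in(0,t_*)$ and $p\in C_c^\infty(\R^d)$ such that $\partial_\nu p\le-2$ on $\partial\Omega(t)$ for $t\ge t_-$. We will bound a discrete frequency by comparison with smooth motions.

\noindent\textbf{Step 1.} We regularize the motion. Let $J$ be a large integer and $s_n=2^{-Jn}$. Mollify $X$ in time at scale $s_n$, and apply the result to $\{x\in\Omega_0:\operatorname{dist}(x,\partial\Omega_0)>C\mu(s_n)\}$. For large $n$, this gives smoothly moving domains $\Omega_n(t)\subset\Omega(t)$. The set $\Omega(t)\setminus\Omega_n(t)$ lies within distance $C\mu(s_n)$ of $\partial\Omega(t)$, and $\partial_\nu p\le-1$ on $\partial\Omega_n(t)$ for $t\ge t_-$. The normal speed is at most $g_n=C_1\mu(s_n)/s_n$, where $C_1\geq1$. The hypotheses on $\mu$ give
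$$
1\le g_n\le g_{n+1}\le2^Jg_n,\qquad g_n=2^{o(n)},\qquad\sum_n1/g_n=\infty .
$$

Let $c_1$ be small, and then let $n_0$ be large. From a time $t_0\ge t_-$, chosen below, we define consecutive \emph{stages} $n\ge n_0$. Stage $n$ consists of $\lfloor c_12^n/g_n\rfloor$ intervals of length $2^{-n}$. We number all these intervals $I_i=[t_i,t_{i+1}]$, $i\ge0$. Then $t_i\to\infty$.

Let $g$ be smooth and nondecreasing, and equal to $g_n$ on the first half of stage $n$. We choose it so that, on stages $n$ and $n+1$, it satisfies the bounds of Lemma \ref{freq} with $B=C(c_1)g_n=2^{o(n)}$. Set
$$
H(t)=\int y^2e^{gp}\,dx,\qquad N_i=\frac1{2|I_i|}\log\frac{H(t_i)}{H(t_{i+1})} .
$$
Since $y^2$ is a subsolution, $H'\le CB^2H$ in the sense of distributions, so $N_i\ge-CB^2$.

With the constant weight $g=g_{n_0}$, we have $|\log H|\le Cg_{n_0}$ on $[t_-,(t_-+t_*)/2]$. By the pigeonhole principle, $t_0$ can be chosen in this interval so that $N_0+N_1\le Cg_{n_0}$. Hence $N_0,N_1\le2^{n_0}$.

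\noindent\textbf{Step 2.} Let $I_{i-1}$ belong to stage $n$, and assume that $N_{i-1},N_i\le2^{n+1}$. We claim that $H(t_{i+2})>0$ and
\begin{equation}\label{incr}
N_{i+1}\le N_i+C_2g_n ,
\end{equation}
where $C_2$ does not depend on $c_1$, provided that $n_0$ is large.

The assumption implies that $H(t_{i-1})$, $H(t_i)$ and $H(t_{i+1})$ are comparable. Since $B^22^{-n}\le1$, \eqref{gauss} gives
$$
e^{gp/2}|y|\le C2^{nd/4}H(t_i)^{1/2}\qquad\text{for }t_i-2^{-n-1}\le t\le t_{i+2}.
$$
Because $\mu(s)\le C\sqrt s$, a fixed proportion of every small backward parabolic cylinder centered on the lateral boundary lies outside the domain. The boundary H\"older estimate \cite[Chapter VI]{Li} therefore holds, with some exponent $\theta>0$. We use it on cylinders of radius $2^{-(n+1)/2}$, on which $gp$ has bounded oscillation. For $t\in[t_i,t_{i+2}]$ and $x\notin\Omega_n(t)$, it gives
$$
e^{gp/2}|y|\le C2^{nd}\mu(s_n)^\theta H(t_i)^{1/2}\le2^{-2n}H(t_i)^{1/2},
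$$
once $J$ is fixed with $J\theta/2>d+2$.

Let $\tilde y$ be the Dirichlet solution in $\Omega_n(t)$ that starts from the restriction of $y(t_i)$. Define $\tilde H$, $\tilde N_i$ and $\tilde N_{i+1}$ accordingly. The function $\exp(-gp/2+CB^2(t-t_i))$ is a supersolution, so the maximum principle yields
\begin{equation}\label{close}
e^{gp/2}|y-\tilde y|\le C2^{-2n}H(t_i)^{1/2}\qquad\text{on }[t_i,t_{i+2}]\times\R^d .
\end{equation}
Thus $\tilde N_i=N_i+O(2^{-n})$.

The numbers $\tilde N_i$ and $\tilde N_{i+1}$ are the averages of $-\tilde H'/(2\tilde H)$ over $I_i$ and $I_{i+1}$. Lemma \ref{freq} gives
$$
\tilde N_{i+1}+C_0B^4\le(1+Cg_n2^{-n})(\tilde N_i+C_0B^4).
$$
Since $C_0B^4\le2^n$, we get $\tilde N_{i+1}\le N_i+Cg_n$. In particular, $\tilde H(t_{i+2})\ge cH(t_i)$. By \eqref{close}, it follows that $H(t_{i+2})>0$ and $N_{i+1}=\tilde N_{i+1}+O(2^{-n})$. This proves \eqref{incr}.

\noindent\textbf{Step 3.} Take $c_1=1/(2C_2)$. If $I_{i-1}$ belongs to stage $n$, summing \eqref{incr} gives
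$$
N_{i+1}\le2^{n_0}+C_2c_1\sum_{l\le n}2^l\le2^{n+1}.
$$
So the assumption of Step 2 propagates, and $H(t_i)>0$ for all $i$. This contradicts $y=0$ for $t\ge t_*$.
\end{proof}

\section{Conclusions and further comments}\label{con}

We have identified the initial data that a nondegenerate motion of the domain can drive to zero, and the time regularity that this requires. We close with some comments and questions.

\noindent\textbf{Smooth motions.}
Smooth motions cannot reach zero, but they do control the direction of the state. Steps 2 and 3 of the proof of (i) apply in any smooth bounded connected domain of dimension $d\ge2$. They show that, from any sign-changing datum, any target can be approximated up to a positive factor in an arbitrarily short time.

\noindent\textbf{Small deformations of a given domain.}
Corollary \ref{small} relies on eigenfunctions that are exponentially small near part of the boundary. We do not know whether it holds on every smooth domain, for instance on one with ergodic billiard flow.

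\noindent\textbf{A prescribed inner region.}
The ball $\omega$ in Theorem \ref{main} depends on the data, whereas in \cite{TZZ} both $\omega$ and the design region are prescribed. It would be interesting to describe the null controllable data, and the minimal time, under these constraints.

\noindent\textbf{Source terms.}
We have used the homogeneity of \eqref{heat} throughout. With a nonzero source, the natural targets are the steady states. Global exact controllability to them is not addressed here. It would be a first step towards a turnpike theory for shapes with terminal constraints.

\end{document}
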